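# SIMPLER PROOFS FOR THE INFERENCE OF OPTIMAL DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An observer receives the digits of an infinite binary sequence one at a time. After each digit she must produce a program which accounts for everything seen so far. A table of the data would do, but she wants a program whose length is within a constant of the least possible. For which sequences can she succeed by an effective procedure?

This problem was studied by Daley [4], following the view of programs as explanations in Chaitin [3] and Solomonoff [10]. His central result is that she can succeed exactly when some recursive time bound lengthens the minimal programs by at most a constant [4, Theorem 2.1]. Two companion theorems show that very low complexity is neither sufficient nor necessary for success, even among recursively enumerable or retraceable sequences [4, Theorems 2.4 and 2.5]. We prove all three. We know of no proofs other than Daley's, and our comparisons are with his.

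For the characterization the saving is modest. We keep Daley's idea, but an exact identity replaces his case distinction and estimates. One clause needs a correction: the time bound attached to a frugal device is total recursive, but cannot always be taken non-decreasing and unbounded, as is stated in [4]. We give a counterexample.

The main saving is in the companion theorems. The proofs in [4] use busy beaver numbers, four quoted results on the complexity of recursively enumerable and retraceable sequences, the Recursion Theorem, and two enumerations with movable markers. We use none of these. We define one set by a recursion on a tree, and obtain every lower bound from the fact that $N$ programs cannot name $N+1$ numbers. In each theorem the retraceable example and the recursively enumerable example are complements of each other, which is slightly more than is stated in [4].

The ingredients have earlier sources. Daley's proof of his Theorem 2.5 already stores information in the length of a run of ones, and places the next segment beyond the relevant computation time. He later used computation times to simplify finite injury arguments [5]. Making a set retraceable by letting each member encode its predecessors goes back to Dekker and Myhill [6]; see Jockusch and McLaughlin [7] for the connection with $\Pi^0_1$ definitions. Defeating short programs by counting run lengths appears in Kummer [8, Theorem 2.1]. Diagonalization against recursive time bounds goes back to Barzdin [1], and our form of it is close to that of Moser and Stephan [9, Theorem 5.1]. What we add is the arrangement of these ideas into a single construction.

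Section 2 contains the three theorems. In Section 3 the same construction separates total from partial inference functions [4, Theorem 3.3]. The rest of this section fixes notation.

Sets $X,Y$ of positive integers are identified with their characteristic sequences $x,y$. We write $x^n=x(1)\cdots x(n)$, and $\bar x$ for the complement. Strings are non-empty, and $|i|$ is the length of the binary representation of $i$. A set is *retraceable* if some partial recursive function fixes its least member and sends every other member to the next smaller one. Let $\mathscr F$ be the set of total recursive, unbounded, non-decreasing functions.

As in [4], $\{\varphi_i\}$ is any acceptable numbering with an $S$-$m$-$n$ function $\sigma$ satisfying
$$\varphi_{\sigma(d,j)}(m)=\varphi_d(j,m),\qquad |\sigma(d,j)|=|j|+\delta(d)$$
for a total recursive $\delta$. Let $\{\Phi_i\}$ be any complexity measure for it in the sense of Blum [2]: $\Phi_i$ and $\varphi_i$ have the same domain, and $\Phi_i(m)\le T$ is decidable.

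We call $i$ a *program for* $w$ if $\varphi_i(m)=w(m)$ for $1\le m\le |w|$. It runs *within time* $T$ if also $\Phi_i(m)\le T$ for these $m$. Let $K(w)$ be the least length of a program for $w$. Let $K^t(w)$ be the least length of one which runs within time $t(|w|)$, or $\infty$ if there is none. (In [4] these are written $K(w;|w|)$ and $K^t(w;|w|)$.) With $\forall^\infty$ meaning "for all but finitely many", put
$$\mathscr C_{\rm low}=\{x\mid \exists t\in\mathscr F\ \forall f\in\mathscr F\ \forall^\infty n:\ K^t(x^n)\le f(n)\},$$
$$\mathscr C_{\log}=\{x\mid \forall c\ \forall^\infty n:\ K(x^n)\le\log_2n-c\}.$$

From $\sigma$ we obtain a *table program* $\tau_0(w)$ for $w$, of length $|w|+c_0$, which is undefined outside $1,\dots,|w|$. Let
$$t_0(n)=\max\{\Phi_{\tau_0(w)}(m)\mid |w|=n,\ 1\le m\le n\}.$$
Then $K^t$ is finite whenever $t\ge t_0$. Every total recursive function is majorized by some $t\in\mathscr F$ with $t\ge t_0$. The letter $c$ denotes non-negative constants, not always the same.

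**Lemma 1.1.** *For each partial recursive $E$ there is a constant $c$ such that $K(w)\le |j|+c$ whenever $w=E(j,1)\cdots E(j,n)$. If $E$ is total, there is also a $t\in\mathscr F$ with $t\ge t_0$ such that $K^t(w)\le |j|+c$ whenever in addition $j\le n$.*

**Proof.** Let $E=\varphi_d$ and use the program $\sigma(d,j)$. For total $E$, choose $t$ to majorize $n\mapsto\max\{\Phi_{\sigma(d,j)}(m)\mid j,m\le n\}$. □

## 2. Inferrable sequences of low and high complexity

For a partial recursive $\psi$, let $\mathcal O_\psi$ be the set of sequences $x$ such that every $\psi(x^n)$ is a program for $x^n$ and
$$\exists c\ \forall n:\ |\psi(x^n)|\le K(x^n)+c.$$
An *inference device* is a total recursive $\psi$ such that $\psi(w)$ is a program for $w$ for every $w$. For such a device put
$$t_\psi(n)=\max\{\Phi_{\psi(w)}(m)\mid |w|=n,\ 1\le m\le n\}.$$
This function is total recursive. The device is *frugal* if $|\psi(w)|\le K^{t_\psi}(w)$ for all $w$. Let $\mathcal O$ be the union of the $\mathcal O_\psi$ over all inference devices.

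For total recursive $t$, let
$$\mathscr P_t=\{x\mid\exists c\ \forall n:\ K^t(x^n)\le K(x^n)+c\}.$$
The members of $\mathscr P=\bigcup_{t\in\mathscr F}\mathscr P_t$ are called *practic*.

**Theorem 2.1.** (a) $\mathcal O=\mathscr P$.

(b) *For every $t\in\mathscr F$ with $t\ge t_0$ there is a frugal device $\psi$ with $\mathcal O_\psi=\mathscr P_t$.*

(c) *For every frugal device $\psi$ we have $\mathcal O_\psi=\mathscr P_{t_\psi}$.*

**Proof.** By the definition of $t_\psi$, every device satisfies
$$K^{t_\psi}(w)\le|\psi(w)|.\tag{2.1}$$
Frugality says that equality holds, and this is (c).

For $t$ as in (b), let $\psi_t(w)$ be the least program for $w$ which runs within time $t(|w|)$. The condition is decidable and $\tau_0(w)$ meets it. So $\psi_t$ is a device, and
$$|\psi_t(w)|=K^t(w).\tag{2.2}$$
Hence $\mathcal O_{\psi_t}=\mathscr P_t$. Since $t_{\psi_t}\le t$, (2.2) also shows that $\psi_t$ is frugal. This is (b).

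Finally, $\mathcal O_\psi\subseteq\mathscr P_{t_\psi}$ by (2.1). Any total recursive $u$ is majorized by some $t$ as in (b), and then $\mathscr P_u\subseteq\mathscr P_t=\mathcal O_{\psi_t}$. This gives (a). □

**Remark.** In [4], part (c) reads "$\mathcal O_\psi=\mathscr P_t$ for some $t\in\mathscr F$". The witness there is also $t_\psi$, which is asserted to belong to $\mathscr F$. Whenever it does, our statement gives Daley's. For arbitrary Blum measures, however, his wording is false.

To see this, note that the set of table programs is decidable, and so, uniformly, are their domains. We therefore get a Blum measure by charging $0$ for each convergent computation of a table program, $1$ for each computation of one fixed program for $00\cdots$, and $\Phi_i(m)+1$ otherwise. For this measure $t_{\tau_0}=0$, and only tables run within time $0$, so $\tau_0$ is frugal. The sequence $00\cdots$ lies in $\mathscr P_t$ for every $t\in\mathscr F$, but not in $\mathcal O_{\tau_0}$.

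We turn to the construction of examples. Put
$$a*s=2^a(2s+1).$$
Every positive integer has this form for exactly one pair $a,s\ge0$, and exceeds both $a$ and $s$. So the natural numbers form a tree with root $0$, in which the children of $a$ are the numbers $a*s$. The depth of $a$ is computable and is at most $a$.

A *rule* is a total recursive function $L(a,s)$, non-increasing in $s$, with $1\le L(a,s)\le 8^a+2$. Let $s(a)$ be the least $s$ at which $L(a,s)$ takes its final value. A rule determines a path in the tree, and a set $Y$, by
$$a_0=0,\qquad a_{k+1}=a_k*s(a_k),$$
$$p_k=8^{a_k},\qquad \ell_k=L(a_k,s(a_k)),\qquad q_k=p_k+\ell_k,\qquad Y=\bigcup_{k\ge0}\,[p_k,q_k).$$
We have
$$p_k<q_k\le4p_k<p_{k+1},\qquad s(a_k)<p_{k+1}.\tag{2.3}$$
Thus $y$ consists of separate runs of ones. The position of each run records the times at which the lengths of all earlier runs settled.

To read this record, define computably the finite sets
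$$H(0)=\emptyset,\qquad H(a*s)=H(a)\cup[\,8^a,\ 8^a+L(a,s)).$$
By induction, $H(a_k)=Y\cap[1,p_k)$.

**Lemma 2.1.** *For every rule the following hold.*

(a) *$Y$ is retraceable and $\bar Y$ is recursively enumerable.*

(b) *There is a total recursive function $D(a,\lambda,m)$, where $\lambda$ ranges over finite lists of numbers, such that*
$$D(a_j,(\ell_j,\dots,\ell_{k-1}),m)=y(m)\quad\text{for } j\le k\text{ and }1\le m<q_k.$$

**Proof.** (a) Given $m\ge1$, let $a=\lfloor\log_8m\rfloor$. To retrace $Y$, fix $1$, send $m$ to $m-1$ if $m>8^a$, and send $m$ to $\max H(a)$ if $m=8^a>1$.

Next, $m\in Y$ if and only if

(i) every edge $b\to b*s$ on the path from $0$ to $a$ has $s=s(b)$, and

(ii) $m<8^a+L(a,s)$ for all $s$.

The equation $s=s(b)$ says that for all $s'$ we have $L(b,s')\ge L(b,s)$, with strict inequality if $s'<s$. So (i) and (ii) are universal quantifications of decidable conditions, and $\bar Y$ is recursively enumerable.

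(b) Define $D(a,\lambda,m)$ by the first clause which applies. Here $\lambda_1$ is the first entry of $\lambda$, and $\lambda'$ is the rest of the list.

1. If $m<8^a$, output $1$ if $m\in H(a)$ and $0$ otherwise.
2. If $\lambda$ is empty or $m<8^a+\lambda_1$, output $1$.
3. If no $s\le m$ has $L(a,s)=\lambda_1$, output $0$.
4. For the least such $s$, output $D(a*s,\lambda',m)$.

The list shortens at each call, so $D$ is total. We check the claimed values by induction on $k-j$. Clauses 1 and 2 give $y(m)$ for $m<q_j$, which settles the case $j=k$. Let $j<k$ and $m\ge q_j$. If clause 3 applies, then $m<s(a_j)<p_{j+1}$, so $y(m)=0$. Otherwise clause 4 finds $s=s(a_j)$ and passes to $a_{j+1}$, where the induction hypothesis applies. □

Interchanging the outputs $0$ and $1$ of a program by means of $\sigma$ is effective and changes its length by a constant. Hence $\mathcal O$ and $\mathscr C_{\log}$ are closed under complements.

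The lower bounds come from the choice of run lengths. Say that $i$ *names $r$ at $a$ within time $T$* if the values of $\varphi_i$ at $8^a,\dots,8^a+r$ are $r$ ones followed by a zero, and $\Phi_i\le T$ at these arguments. A program names at most one $r$ at $a$. We may therefore define
$$G(a,b,T)=\text{the largest } r\in[1,8^b+1]\text{ which no } i<8^b\text{ names at } a\text{ within time } T.$$
This function is total recursive and non-increasing in $T$.

**Lemma 2.2.** *If $\ell_k=G(a_k,b,T)$ and $n\ge q_k$, then every program for $y^n$ which runs within time $T$ has length greater than $3b$.*

**Proof.** Such a program names $\ell_k$ at $a_k$ within time $T$, so it is at least $8^b$. □

Each of the next two theorems is obtained by choosing a rule.

**Theorem 2.2.** *There is a retraceable sequence $y$ such that $x=\bar y$ is recursively enumerable and $x,y\in\mathscr C_{\rm low}-\mathcal O$.*

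**Proof.** For a node $a$ of depth $k$, let $b=k$ and let $e=e(k)$ be the exponent of $2$ in $k+1$. Use the rule
$$L(a,s)=\begin{cases}G(a,b,\varphi_e(4\cdot8^a))&\text{if }\Phi_e(4\cdot8^a)\le s\text{ and }\varphi_e(4\cdot8^a)\le s,\\ 8^b+2&\text{otherwise.}\end{cases}\tag{2.4}$$
The first value is smaller than the second. So $s(a)$ is the larger of $\Phi_e(4\cdot8^a)$ and $\varphi_e(4\cdot8^a)$ if these are defined, and is $0$ otherwise. By Lemma 2.1(a), only the last assertion of the theorem remains.

We first show that $y\notin\mathcal O$. We can compute $a_{j+1}$ from $a_j$ and one bit telling whether $\varphi_{e(j)}(4p_j)$ is defined. Hence $k+1$ bits suffice to compute $a_{k+1}$ and $H(a_{k+1})$, and Lemma 1.1 gives
$$K(y^{4p_k})\le k+c.$$
Now let $t=\varphi_e\in\mathscr F$. For each of the infinitely many $k$ with $e(k)=e$, Lemma 2.2 gives
$$K^t(y^{4p_k})>3k.$$
So $y\notin\mathscr P=\mathcal O$, and therefore $x\notin\mathcal O$.

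Next we show that every non-decreasing total recursive $R$ satisfies
$$\forall^\infty k:\ p_k>R(k).\tag{2.5}$$
Let $R=\varphi_e$. The numbers $j$ with $e(j)=e$ form an infinite arithmetic progression, so for large $k$ one of them lies in $[k/2,k)$. Then $4p_j\ge4\cdot8^j\ge k$, and $p_k>s(a_j)\ge R(4p_j)\ge R(k)$.

Finally, code finite lists effectively by positive integers. Since $\ell_j\le8^j+2$, the code of $(\ell_0,\dots,\ell_k)$ is at most $g(k)$ for some non-decreasing total recursive $g$. Apply Lemma 1.1 to $D(0,\lambda,m)$, regarded as a total function of $m$ and the code of $\lambda$. By Lemma 2.1(b) we obtain $t\in\mathscr F$ and $c$ such that
$$K^t(y^n)\le g(k)+c\quad\text{whenever } g(k)\le n<p_{k+1}.$$
Given $f\in\mathscr F$, let $R(k)$ be the least $n$ with $\min(n,f(n))\ge g(k)+c$. By (2.5), $K^t(y^n)\le f(n)$ for all large $k$ and all $n\in[p_k,p_{k+1})$. Since $t$ does not depend on $f$, we have $y\in\mathscr C_{\rm low}$. The same argument with $1-D$ gives $x\in\mathscr C_{\rm low}$. □

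**Theorem 2.3.** *There is a retraceable sequence $y$ such that $x=\bar y$ is recursively enumerable and $x,y\in\mathcal O-\mathscr C_{\log}$.*

**Proof.** Use the rule $L(a,s)=G(a,a,s)$. Then $\ell_k=G(a_k,a_k,T)$ for all large $T$, so Lemma 2.2 gives
$$K(y^n)>3a_k\quad\text{for } n\ge q_k.\tag{2.6}$$
By (2.3), $\log_2q_k\le3a_k+2$. Taking $n=q_k$ in (2.6) shows that $y\notin\mathscr C_{\log}$.

For $q\ge1$ put $E(q,m)=D(a,(q-8^a),m)$, where $a=\lfloor\log_8q\rfloor$, and put $E(0,m)=0$. This function is total recursive, and $E(q_k,m)=y(m)$ for $1\le m<q_{k+1}$ by Lemma 2.1(b). Lemma 1.1 and (2.6) give $t\in\mathscr F$ and $c$ such that
$$K^t(y^n)\le|q_k|+c\le3a_k+3+c\le K(y^n)+c+2\quad\text{for } q_k\le n<q_{k+1}.$$
As $t\ge t_0$, the finitely many $n<q_0$ affect only the constant. Thus $y\in\mathscr P=\mathcal O$. The remaining assertions follow from Lemma 2.1(a) and closure under complements. □

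## 3. Partial inference functions

Let $\mathcal O^*$ be the union of the $\mathcal O_\psi$ over all partial recursive $\psi$. It contains $\mathcal O$ and, like $\mathcal O$, is closed under complements. Daley [4, Theorem 3.3] proves that the inclusion is proper. He also states that there are recursively enumerable and retraceable examples, but does not carry out their construction. Alternating our two rules supplies both.

**Theorem 3.1.** *There is a retraceable sequence $y$ such that $x=\bar y$ is recursively enumerable and $x,y\in\mathcal O^*-\mathcal O$.*

**Proof.** At nodes of even depth put $L(a,s)=G(a,a,s)$. At nodes of odd depth $k$ use (2.4), with $b=a$ and with $e$ the exponent of $2$ in $(k+1)/2$. Then (2.6) holds for even $k$. As before, it suffices to show that $y\in\mathcal O^*-\mathcal O$.

Let $k$ be even and $q_k\le n<q_{k+2}$. Put $\beta=1$ if $n\ge q_{k+1}$ and $\ell_{k+1}<p_{k+1}+2$, and put $\beta=0$ otherwise. The numbers $k$, $q_k$ and $\beta$ can be read off from the completed runs of ones in $y^n$.

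Consider the following program, which is given $q_k$ and $\beta$. From $q_k$ it computes $a_k$ and $\ell_k$, then $s(a_k)$ by search, and so $a_{k+1}$. If $\beta=0$ it sets $r=p_{k+1}+2$. If $\beta=1$ it computes $r=\ell_{k+1}$ by the first line of (2.4), which then converges. On input $m$ it outputs $D(a_{k+1},(r),m)$.

This is a program for $y^n$. If $n\ge q_{k+1}$, then $r=\ell_{k+1}$ and Lemma 2.1(b) applies. If $n<q_{k+1}$, then $r\ge\ell_{k+1}$, and clauses 1 and 2 of $D$ give the correct digits.

The program can be written as $\sigma(d,2q_k+\beta)$ with $d$ fixed. It is therefore computable from $y^n$ and has length at most $3a_k+c$. By (2.6) this is within a constant of $K(y^n)$. Using tables for $n<q_0$, we conclude that $y\in\mathcal O^*$.

Now let $t\in\mathscr F$. For infinitely many even $k$, the index $e$ used at depth $k+1$ is an index of $t$. For these $k$ and $n=4p_{k+1}$, we have just shown that $K(y^n)\le3a_k+c$, while Lemma 2.2 gives
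$$K^t(y^n)>3a_{k+1}\ge3\cdot2^{a_k}.$$
Hence $y\notin\mathscr P=\mathcal O$. □

Daley asks whether $\mathcal O^*$ has a characterization like Theorem 2.1, and whether $\mathcal O$ is closed under recursive permutations. Neither question is answered here.
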